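\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\coNEXP}{\mathrm{coNEXP}}
\newcommand{\PNlog}{\mathrm{P}^{\mathrm{NEXP}[\log]}}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Weak Saddles in\\ Low-Rank and Bayesian Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak saddles are Shapley's set-valued alternative to minimax strategies. \citet{BBS26} recently showed that finding one in a zero-sum matrix game is $\NP$-hard. We determine how far this lower bound extends in two directions. For matrix games, finding a weak saddle is $\NP$-hard already at rank three and takes polynomial time at rank two. For zero-sum game trees with chance moves and perfect recall, where minimax strategies can still be computed in polynomial time, the lower bound becomes \emph{unconditional}: deciding whether a pure strategy belongs to some weak saddle is complete for $\PNlog$. This holds even for one-shot Bayesian games with only two outcomes, for which we also show that membership in the strict saddle is $\EXP$-complete. For trees without chance moves, membership in some weak saddle can be decided in polynomial space.
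\end{abstract}

\section{Introduction}

\citet{Shap64} proposed to solve zero-sum games with sets of actions in place of probability distributions. He asked for one set per player such that, as long as the opponent keeps to her set, each discarded action is dominated by a retained one. The minimal pairs of this kind are called \emph{strict} or \emph{weak saddles}, according to the type of dominance. The strict saddle is unique and can be computed in polynomial time \citep{Shap64,BBFH09}. A game may have many weak saddles, but the \emph{ordinal minimax theorem} guarantees that they are interchangeable and induce the same subgame \citep{BBS16}. \citet{BBS26} used this theorem to prove that finding a weak saddle of a zero-sum game is $\NP$-hard, strengthening a result for general two-player games \citep{BBFH11}. They also showed that the problem takes polynomial time if $\Ptime=\NP$, and announced that membership in some weak saddle is $\Theta_2^{\mathrm p}$-complete.

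For explicit matrices, the computational gap between weak saddles and minimax strategies thus depends on whether $\Ptime\ne\NP$. Linear programming, however, also solves zero-sum game trees with perfect recall in polynomial time \citep{KM92,vS96}. We show that the gap is unconditional for these games. Deciding whether a pure strategy belongs to some weak saddle is complete for $\PNlog$, the class of problems solvable in polynomial time with logarithmically many queries to a $\NEXP$ oracle (Theorem~\ref{thm:main}). Hardness holds for \emph{Bayesian win-lose games}, in which each player receives a private type, both act simultaneously, and one of them wins. Choosing a convenient weak saddle does not help: no polynomial-time algorithm can tell the strategies that lie in all weak saddles from those that lie in none.

It is common for $\NP$-hard problems to become $\NEXP$-hard when their input is described by a circuit \citep{PY86}. But a game tree is a much weaker description than a circuit. For payoff matrices given by circuits, even computing the value is $\EXP$-hard \citep{FKS95}. The payoff matrix of a tree has rank at most the number of leaves, whereas the games of \citet{BBS26} have rank at least the number of variables of the encoded formula. We therefore begin by asking how much rank is needed for hardness. The answer is three (Theorem~\ref{thm:rank}).

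From \citet{BBS26} we take the idea of representing the values of a variable by columns that coincide on a weak saddle, and of passing from one weak saddle to all others by the ordinal minimax theorem. The main new ingredient is a large bilinear payoff term that confines dominance to small groups of actions (Lemma~\ref{lem:label}). Our upper bound also rests on rank. The binary search of \citet{BBS26} over the size of a weak saddle would need polynomially many queries in a game tree, and we show that one can search over its rank instead.

Two further results complete the picture. Membership in the strict saddle of a Bayesian win-lose game is $\EXP$-complete. Moreover, chance moves are necessary for our lower bound on weak saddles in game trees, unless $\PSPACE=\NEXP$ (Proposition~\ref{prop:nochance}). The closest earlier work on Bayesian games that we know of is due to \citet{CS05}, who showed that it is $\NP$-complete to decide whether a pure strategy is dominated by another one, and that iterated dominance can take exponentially many rounds.

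\section{Preliminaries}\label{sec:prelim}

Let $A=(a_{r,c})$ be a rational matrix with row set $\R$ and column set $\C$, whose entries the row player maximizes and the column player minimizes. We write $r'\ge_C r$, and say that $r'$ \emph{dominates} $r$ with respect to $C\subseteq\C$, if $a_{r',c}\ge a_{r,c}$ for all $c\in C$. Likewise, $c'$ dominates $c$ with respect to $R\subseteq\R$, written $c'\le_R c$, if $a_{r,c'}\le a_{r,c}$ for all $r\in R$. Dominance is \emph{strict} if all these inequalities are strict.

A nonempty product $R\times C$ is a \emph{weak generalized saddle point (weak GSP)} if every row is dominated with respect to $C$ by a row in $R$ and every column is dominated with respect to $R$ by a column in $C$. It is a \emph{strict GSP} if the actions outside $R$ and $C$ are strictly dominated in this way. \emph{Weak} and \emph{strict saddles} are the inclusion-minimal weak and strict GSPs. The \emph{size} of $R\times C$ is $|R|+|C|$, and its \emph{rank} is the rank of the corresponding submatrix.

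We use two results of \citet{BBS16}. The first is the ordinal minimax theorem: if $R\times C$ and $R'\times C'$ are weak saddles, then so is $R\times C'$ (\emph{interchangeability}), and their submatrices agree up to permutations of rows and columns (\emph{equivalence}). As noted by \citet{BBS26}, it follows that a weak GSP is a weak saddle if and only if it has minimum size. The second result says that a product contained in a weak GSP $X$ is a weak GSP of $A$ if and only if it is a weak GSP of the subgame $X$. Hence the weak saddles of this subgame are the weak saddles of $A$ contained in $X$.

By a \emph{game tree} we mean an explicitly given finite two-player zero-sum extensive-form game with perfect recall, rational payoffs, and rational chance probabilities. Its saddles are those of its normal form, the matrix of expected payoffs of pairs of pure strategies. A \emph{Bayesian win-lose game} is a game tree of the following form. Chance draws a state that includes a type for each player. Each player learns only her own type and chooses an action without seeing the opponent's choice. The state and the two actions determine a payoff of $0$ or $1$. The entries of the normal form are then winning probabilities, so the saddles do not depend on any cardinal utilities.

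Hardness of decision problems refers to polynomial-time many-one reductions. We write $[m]=\{1,\dots,m\}$.

\section{Results}\label{sec:results}

We study two problems. \prob{FindWeakSaddle} asks for a weak saddle of a given matrix. A weak saddle of a game tree can be too large to write down, so for trees we consider \prob{InWeakSaddle}: does a given pure strategy belong to some weak saddle?

Call a row \emph{maximal} with respect to $C$ if every row that dominates it with respect to $C$ agrees with it on $C$. Grouping the maximal rows that agree on $C$ gives the \emph{maximal classes} with respect to $C$. We use the same terms for columns.

\begin{lemma}\label{lem:max}
If $R\times C$ is a weak saddle, then $R$ consists of exactly one row from each maximal class with respect to $C$, and $C$ consists of exactly one column from each maximal class with respect to $R$.
\end{lemma}

\begin{proof}
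A maximal row is dominated only by members of its class, so $R$ meets every maximal class. Keeping one row of $R$ from each such class leaves a weak GSP, because dominance is transitive and deleting rows preserves dominance between columns. By minimality, nothing was deleted. The argument for columns is symmetric.
\end{proof}

All our reductions use games of the following kind. Let $J=\{\pm1,\dots,\pm N\}$ and $Y=J^n$, and let $W$ be a finite set with $\{\pm1\}^n\subseteq W\subseteq(\mathbb{Z}\setminus\{0\})^n$. A game is \emph{labeled} if it comes with surjections $w\colon\R\to W$ and $y\colon\C\to Y$ and a number $L>0$ such that
\[
\bigl|a_{r,c}-L\ip{w(r)}{y(c)}\bigr|<L/2\qquad\text{for all } r\in\R,\ c\in\C.
\]

\begin{lemma}\label{lem:label}
Let $R\times C$ be a weak GSP of a labeled game. Then $R$ contains a row of every label in $W$, and $C$ contains a column of every label in $Y$. Moreover, $r'\ge_C r$ implies $w(r')=w(r)$, and $c'\le_R c$ implies $y(c')=y(c)$.
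\end{lemma}

\begin{proof}
Inner products of labels are integers, so a weak inequality between two payoffs implies the same inequality between the corresponding inner products. For $w\in W$, pick a row with label $w$ and a row in $R$ that dominates it, and let $f(w)$ be the label of the latter. Define $g\colon Y\to Y$ in the same way. Then
\begin{equation}\label{eq:adjoint}
\ip{w}{g(y)}\le\ip{f(w)}{g(y)}\le\ip{f(w)}{y}\qquad\text{for all } w\in W,\ y\in Y.
\end{equation}
Adding \eqref{eq:adjoint} for $y$ and $-y$ gives $\ip{w}{g(y)+g(-y)}\le0$ for all $w\in\{\pm1\}^n$, so $g(-y)=-g(y)$. Comparing \eqref{eq:adjoint} for $y$ and $-y$ now yields $\ip{w}{g(y)}=\ip{f(w)}{y}$. Since $W$ spans $\mathbb{R}^n$, there is a matrix $P$ with $g(y)=Py$ for all $y\in Y$. Since $Y$ spans $\mathbb{R}^n$, we also have $f(w)=P^{\top}w$ for all $w\in W$.

Each row $p$ of $P$ satisfies $\ip{p}{y}\in J$ for all $y\in Y$. Choosing a suitable $y\in\{\pm N\}^n$ gives $\|p\|_1\le1$, and averaging $\ip{p}{y}^2$ over $y\in\{\pm1\}^n$ gives $\|p\|_2\ge1$. Thus $p$ has a single nonzero entry, which is $\pm1$. No column of $P$ is zero, because no coordinate of $f(w)$ is zero. Hence $P$ is a signed permutation matrix. The maps $f$ and $g$ are therefore injective, and thus surjective, which proves the first statement.

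If $r'\ge_C r$, it follows that $\ip{w(r')-w(r)}{y}\ge0$ for all $y\in\{\pm1\}^n$, so $w(r')=w(r)$. The same argument applies to columns.
\end{proof}

\subsection{Games of Bounded Rank}

We reduce from \prob{Monotone Sat}, the satisfiability problem in which each clause has only positive or only negative literals. This problem is $\NP$-complete \citep{Gold78}. After adding an unused variable and repeating a clause if necessary, we can index the variables of a formula $\varphi$ by $J=\{\pm1,\dots,\pm N\}$ and its clauses by $W=\{\pm1,\dots,\pm m\}$. Clause $w$ has a sign $\sigma_w\in\{\pm1\}$ and a nonempty set $K_w\subseteq J$ of variables. An \emph{assignment} is a set $T\subseteq J\times\{\pm1\}$ containing exactly one pair $(j,t)$ for each $j$. It satisfies clause $w$ if $(i,\sigma_w)\in T$ for some $i\in K_w$.

\paragraph{The game $A_\varphi$.} The columns are the pairs $(j,t)\in J\times\{\pm1\}$. For each clause $w$, there is a \emph{clause row} $\kappa_w$ and, for each $i\in K_w$, a \emph{guard} $\delta_{w,i}$. With $L=9N^2$, the payoffs are
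\[
a_{\kappa_w,(j,t)}=Lwj-\sigma_w t\,(N^2+1-j^2),\qquad
a_{\delta_{w,i},(j,t)}=Lwj+N^2+i^2-2ij.
\]
Every row is a linear combination of the functions $1$, $j$, and $t(N^2+1-j^2)$, so $A_\varphi$ has rank at most three. Each payoff is within $4N^2$ of $Lwj$, so the game is labeled by $w$ and $j$, with $n=1$. Furthermore,
\begin{equation}\label{eq:rankdiff}
a_{\delta_{w,i},(j,t)}-a_{\kappa_w,(j,t)}=(i-j)^2-1+(1+\sigma_wt)(N^2+1-j^2),
\end{equation}
which is negative if and only if $(j,t)=(i,-\sigma_w)$. Figure~\ref{fig:rank} shows a small instance.

\begin{figure}[tb]
\centering
\begin{tabular}{@{}lrrrr@{}}
\toprule
 & $(-1,+1)$ & $(-1,-1)$ & $(1,+1)$ & $(1,-1)$\\
\midrule
$\kappa_{1}$ & $-10$ & $-8$ & $8$ & $10$\\
$\delta_{1,-1}$ & $\mathbf{-9}$ & $-9$ & $13$ & $\mathbf{13}$\\
$\delta_{1,1}$ & $\mathbf{-5}$ & $-5$ & $9$ & $\mathbf{9}$\\
\addlinespace
$\kappa_{-1}$ & $10$ & $8$ & $-8$ & $-10$\\
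$\delta_{-1,-1}$ & $\mathbf{9}$ & $9$ & $-5$ & $\mathbf{-5}$\\
$\delta_{-1,1}$ & $\mathbf{13}$ & $13$ & $-9$ & $\mathbf{-9}$\\
\bottomrule
\end{tabular}
\caption{The game $A_\varphi$ for $\varphi=(x_{-1}\vee x_1)\wedge(\overline{x}_{-1}\vee\overline{x}_1)$, where the positive clause has index $1$. There are two weak saddles, each pairing the four guards with a satisfying assignment. One of them is printed in bold.}
\label{fig:rank}
\end{figure}

\begin{lemma}\label{lem:rankthree}
For satisfiable $\varphi$, a set of columns of $A_\varphi$ is the column set of a weak saddle if and only if it is a satisfying assignment.
\end{lemma}

\begin{proof}
Let $T$ be a satisfying assignment. The guards and $T$ form a weak GSP: the columns $(j,1)$ and $(j,-1)$ agree on all guards, and by \eqref{eq:rankdiff}, we have $\delta_{w,i}\ge_T\kappa_w$ whenever $i\in K_w$ and $(i,\sigma_w)\in T$. By Lemma~\ref{lem:label}, a weak saddle inside this GSP has the form $R\times T$, where $R$ consists of guards.

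Now let $C$ be the column set of any weak saddle. By the ordinal minimax theorem, $R\times C$ is a weak saddle and $|C|=|T|$. Since $C$ contains a column of every label, it is an assignment. Each $\kappa_w$ is dominated with respect to $C$ by a row of $R$ with label $w$, that is, by some $\delta_{w,i}$. By \eqref{eq:rankdiff}, $(i,-\sigma_w)\notin C$, so $C$ satisfies clause $w$.
\end{proof}

At rank two, dominance can be read off from a few actions. Call a game \emph{$k$-determined} if every nonempty set of actions of either player has a nonempty subset of at most $k$ actions that induces the same dominance relation on the opponent's actions.

Consider a pair $(R_0,C_0)$ of nonempty sets of at most $k$ rows and at most $k$ columns. A row \emph{conforms} to this pair if adding it to $R_0$ does not change $\le_{R_0}$, and a column conforms if adding it to $C_0$ does not change $\ge_{C_0}$. A \emph{selection} for the pair is a product $R\times C$ obtained by choosing one conforming row from each maximal class with respect to $C_0$ and one conforming column from each maximal class with respect to $R_0$. A pair may have no selection, and all selections for the same pair have the same size.

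\begin{lemma}\label{lem:selection}
The weak saddles of a $k$-determined game are exactly the selections of minimum size, where the minimum is taken over all pairs $(R_0,C_0)$.
\end{lemma}

\begin{proof}
Let $R\times C$ be a selection for $(R_0,C_0)$. Every row $r$ satisfies $r'\ge_{C_0}r$ for some $r'\in R$. Since all columns in $C$ conform, $r'\ge_C r$. The same holds for columns, so every selection is a weak GSP. Conversely, given a weak saddle $R\times C$, choose $R_0\subseteq R$ and $C_0\subseteq C$ of at most $k$ actions each that induce the same dominance relations as $R$ and $C$. All actions in $R$ and $C$ conform, so $R\times C$ is a selection by Lemma~\ref{lem:max}. The claim follows because weak saddles are the weak GSPs of minimum size.
\end{proof}

\begin{theorem}\label{thm:rank}
\prob{FindWeakSaddle} can be solved in polynomial time for zero-sum games of rank at most two. For zero-sum games of rank at most three, it is $\NP$-hard under Turing reductions, even if the payoffs are polynomially bounded integers.
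\end{theorem}

\begin{proof}
If the rank is at most two, write $a_{r,c}=\ip{u_r}{v_c}$ with $u_r,v_c\in\mathbb{R}^2$. The relation $\ge_C$ depends only on the convex cone generated by $\{v_c:c\in C\}$, and a cone generated by finitely many vectors in the plane is generated by at most four of them. The same is true of $\le_R$, so the game is $4$-determined. There are polynomially many pairs $(R_0,C_0)$, and for each we can find a selection, if one exists, in polynomial time. By Lemma~\ref{lem:selection}, a smallest one is a weak saddle.

By Lemma~\ref{lem:rankthree}, we can decide whether $\varphi$ is satisfiable by requesting one weak saddle of $A_\varphi$ and testing whether its columns form a satisfying assignment.
\end{proof}

The restriction to bounded rank cannot be combined with the restriction to $0$--$1$ matrices in \citet{BBS26}, since a $0$--$1$ matrix of rank $d$ has at most $2^d$ distinct rows and at most $2^d$ distinct columns.

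\subsection{Bayesian Win-Lose Games}

Bayesian win-lose games can express any payoff that is a sum of small pairwise terms.

\begin{lemma}\label{lem:bayes}
Suppose that $\R=\prod_{i\in I}\R_i$ and $\C=\prod_{j\in I'}\C_j$, and that $a_{r,c}=\sum_{i,j}u_{ij}(r_i,c_j)$ for tables $u_{ij}$ with integer entries in $[-H,H]$, where $H$ is a positive integer. In time polynomial in $H$ and the size of the tables, one can construct a Bayesian win-lose game whose normal form is an increasing affine transformation of $A$, and which therefore has the same saddles.
\end{lemma}

\begin{proof}
Chance draws $(i,j,\tau)$ uniformly from $I\times I'\times\{-H+1,\dots,H\}$. The row player learns $i$ and chooses $r_i\in\R_i$, and the column player learns $j$ and chooses $c_j\in\C_j$. The row player wins if $u_{ij}(r_i,c_j)\ge\tau$. Under strategies $r$ and $c$, this happens with probability $1/2+a_{r,c}/(2H|I||I'|)$.
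\end{proof}

We would like to have one group of rows for each of exponentially many constraints specified by a circuit. The difficulty is that the row set in Lemma~\ref{lem:bayes} is a full product, so it also contains rows for constraints that the circuit rejects. We will neutralize these rows by adding others that dominate them.

\paragraph{Roles and fillers.} Let $Q=\{-1,1,3,5\}^n$. In the games below, a row is a pair $(\rho,x)$, where $x\in Q$ and $\rho$ is one of polynomially many \emph{roles}. Each role has a \emph{shift} $z_\rho\in(2\mathbb{Z})^n$, and the label of $(\rho,x)$ is $x+z_\rho$. All labels thus have odd coordinates, and every point of the box $Q+z_\rho$ is the label of exactly one row with role $\rho$.

Fix $\ell\ge1$ with $n\ge2\ell$, and let $x^{(i)}$ denote the $i$th block of $\ell$ coordinates of a vector $x$. For $i\in\{1,2\}$, let $z^i$ be the vector that is $-4$ on block $i$ and $0$ elsewhere. Let $\Gamma$ be a formula in conjunctive normal form with $n$ variables, none of which occurs twice in a clause. A \emph{solution} of $\Gamma$ is a satisfying assignment, written as a vector in $\{\pm1\}^n$ with $1$ meaning true.

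\begin{lemma}\label{lem:filler}
Given $\Gamma$, one can compute in polynomial time a nonempty set $F(\Gamma)$ of vectors with even entries in $[-8,4]$ such that the boxes $Q+z'$ with $z'\in F(\Gamma)$ contain no solution of $\Gamma$, but together contain all other points of $Q$, $Q+z^1$, and $Q+z^2$.
\end{lemma}

\begin{proof}
A vector $w$ with odd coordinates fails to be a solution if and only if it satisfies one of the following systems of inequalities:
\begin{itemize}
\item the single inequality $w_k\ge3$ or the single inequality $w_k\le-3$, for some $k$;
\item for some clause, $w_k\ge1$ for each of its negated variables and $w_k\le-1$ for each of its unnegated variables.
\end{itemize}
For each system and each $z\in\{0,z^1,z^2\}$, form $z'$ from $z$ as follows. For each inequality $w_k\ge\alpha$, replace $z_k$ by $\max(z_k,\alpha+1)$. For each inequality $w_k\le\alpha$, replace $z_k$ by $\min(z_k,\alpha-5)$. This moves the box just far enough for all its points to satisfy the system, and $Q+z'$ still contains every point of $Q+z$ that satisfies it. Let $F(\Gamma)$ consist of all these vectors $z'$.
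\end{proof}

Roles with these shifts will be called \emph{fillers}. The shifts $z^1$ and $z^2$ will be used for guards, with a weighted Hamming distance in place of the term $(i-j)^2$ in \eqref{eq:rankdiff}. For $\alpha\in\{\pm1\}$, let
\[
\Delta(\alpha,\alpha)=0,\qquad \Delta(\alpha,0)=1,\qquad \Delta(\alpha,-\alpha)=\ell+1.
\]
For $u\in V:=\{\pm1\}^\ell$ and $v\in\{-1,0,1\}^\ell$, let $\Delta(u,v)=\sum_k\Delta(u_k,v_k)$. This is a nonnegative integer that vanishes only for $v=u$. (Vectors $v$ with zero entries are needed only for strict saddles.) For $x\in Q$, define
\[
h(x,v)=\sum_{i=1}^{2}\ \sum_{k\in[\ell]:\,x^{(i)}_k\ge3}\Delta\bigl(x^{(i)}_k-4,\,v_k\bigr).
\]
Then $0\le h\le2\ell(\ell+1)$, and
\begin{equation}\label{eq:h}
h(x,v)=0\quad\text{and}\quad h(x-z^i,v)=\Delta(x^{(i)},v)\qquad\text{for all } x\in\{\pm1\}^n.
\end{equation}
Throughout, let $M=3\ell(\ell+1)+1$.

\paragraph{The game $B_G$.} Deciding whether a graph is $3$-colorable is $\NEXP$-complete when its adjacency relation is given by a Boolean circuit \citep{PY86,KP91}. Let $G=(G_1,\dots,G_m)$ be a list of such graphs, with $m$ even. After adding isolated vertices, they all have vertex set $V$. Using one auxiliary variable per gate, we compute formulas $\Gamma_1,\dots,\Gamma_m$ with a common number $n$ of variables such that the edges of $G_q$ are exactly the pairs $(x^{(1)},x^{(2)})$ for solutions $x$ of $\Gamma_q$.

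The columns of $B_G$ are the triples $(q,t,y)$ with $q\in[m]$, $t\in\{1,2,3,*\}$, and label $y\in\{\pm1\}^n$. For $t\ne*$, such a column stands for giving color $t$ to vertex $y^{(1)}$ of $G_q$. The symbol $*$ will signal that $G_q$ is not $3$-colorable. With $L=4M$, the payoffs are
\[
a_{(\rho,x),(q,t,y)}=L\ip{x+z_\rho}{y}+h(x,y^{(1)})+b_\rho(q,t).
\]
The roles are listed below. Here $\omega=(20,0,\dots,0)$, the index $q$ ranges over $[m]$, and all unlisted values of $b_\rho$ are $0$.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Role $\rho$ & Shift $z_\rho$ & Values of $b_\rho$\\
\midrule
conflict $\kappa_{q,s}$, $s\in[3]$ & $q\omega$ & $1$ at $(q,s)$ and $-1$ at $(q,*)$\\
guard $\delta_{q,i}$, $i\in[2]$ & $q\omega+z^i$ & $0$ everywhere\\
filler, one for each $z'\in F(\Gamma_q)$ & $q\omega+z'$ & $M$ everywhere\\
separator $\nu_q$ & $-q\omega$ & $1$ at all $(q',t)$ with $q'\ne q$\\
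probe $\pi_0$ & $0$ & $2$ at all $(q',*)$\\
probe $\pi_p$, $p\in[m/2]$ & $0$ & $3$ at $(2p-1,*)$, $1$ at $(2p,*)$, $2$ at all other $(q',*)$\\
\bottomrule
\end{tabular}
\end{center}
Regard $\rho,x_1,\dots,x_n$ as the components of a row and $(q,t),y_1,\dots,y_n$ as those of a column. The payoff is a sum of polynomially bounded pairwise terms, so Lemma~\ref{lem:bayes} turns $B_G$ into a Bayesian win-lose game in polynomial time. Since $|h+b_\rho|<2M$ and the probes have all labels in $\{\pm1\}^n$, the game is labeled. Apart from the multiple of $\omega$, all coordinates of a label lie in $[-9,9]$, so roles with different multiples of $\omega$ share no label.

The following three observations summarize the construction.
\begin{enumerate}
\item[(a)] If $x\in Q$ is not a solution of $\Gamma_q$, then $(\kappa_{q,s},x)$ is dominated by a filler row with respect to all columns. Indeed, Lemma~\ref{lem:filler} provides a filler row with the same label, and $M\ge2\ell(\ell+1)+1$.
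\item[(b)] If $x$ is a solution of $\Gamma_q$, then the rows with label $x+q\omega$ are the three conflict rows $(\kappa_{q,s},x)$ and the two guard rows $(\delta_{q,i},x-z^i)$. By \eqref{eq:h}, the payoff of the $i$th guard row minus that of $(\kappa_{q,s},x)$ at column $(q',t,y)$ is $\Delta(x^{(i)},y^{(1)})-b_{\kappa_{q,s}}(q',t)$. This is negative if and only if $(q',t)=(q,s)$ and $y^{(1)}=x^{(i)}$.
\item[(c)] If $R\times C$ is a weak GSP and $(q',t',y')\le_R(q,t,y)$, then $y'=y$ and $q'=q$, and $t'=*$ implies $t=*$. The first claim is part of Lemma~\ref{lem:label}. By the same lemma, $R$ contains a row with role $\nu_q$ and a probe row, which give the other two claims.
\end{enumerate}

\begin{lemma}\label{lem:color}
Let $R\times C$ be a weak saddle of $B_G$, and let $q\in[m]$. If $G_q$ is $3$-colorable, then $C$ contains none of the columns $(q,*,y)$. Otherwise, it contains all of them.
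\end{lemma}

\begin{proof}
Let $\chi$ be a proper $3$-coloring of $G_q$. Delete from $B_G$ all rows with roles $\kappa_{q,1},\kappa_{q,2},\kappa_{q,3}$ and all columns $(q,t,y)$ with $t\ne\chi(y^{(1)})$. Every remaining role satisfies
\begin{equation}\label{eq:neutral}
b_\rho(q,1)=b_\rho(q,2)=b_\rho(q,3)\le b_\rho(q,*).
\end{equation}
Hence a deleted column $(q,t,y)$ is dominated by $(q,\chi(y^{(1)}),y)$ with respect to the remaining rows. A deleted row $(\kappa_{q,s},x)$ is dominated by a filler row if $x$ is not a solution, by~(a). If $x$ is a solution, then $\chi(x^{(i)})\ne s$ for some $i$, and by~(b) the $i$th guard row dominates it with respect to the remaining columns. So the remaining actions form a weak GSP. Let $R'\times C'$ be a weak saddle inside it. By interchangeability, $R'\times C$ is a weak saddle. With respect to $R'$, the column $(q,1,y)$ dominates $(q,*,y)$ by \eqref{eq:neutral}, and the converse fails by~(c). Lemma~\ref{lem:max} gives $(q,*,y)\notin C$.

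Now suppose that $G_q$ is not $3$-colorable. For each vertex $v$, choose some $y$ with $y^{(1)}=v$. By~(c), the column $(q,1,y)$ is dominated by a column $(q,\chi(v),y)\in C$ with $\chi(v)\in[3]$. The resulting coloring $\chi$ is not proper, so $\Gamma_q$ has a solution $x$ with $\chi(x^{(1)})=\chi(x^{(2)})=s$ for some $s$. By~(b), neither guard row with label $x+q\omega$ dominates $(\kappa_{q,s},x)$ with respect to $C$. Lemma~\ref{lem:label} therefore implies that $R$ contains a row $(\kappa_{q,s'},x)$. Against this row, $(q,*,y)$ has a smaller payoff than $(q,t,y)$ for every $y$ and every $t\in[3]$. By~(c), no other column dominates $(q,*,y)$, so it belongs to $C$.
\end{proof}

The probes combine the answers for the individual graphs. For $p\in\{0,\dots,m/2\}$, let $r_p=(\pi_p,(1,\dots,1))$. These are exactly the rows with label $(1,\dots,1)$.

\begin{theorem}\label{thm:probe}
The row $r_0$ belongs to some weak saddle of $B_G$ if and only if, for every $p\in[m/2]$ such that $G_{2p}$ is $3$-colorable, $G_{2p-1}$ is also $3$-colorable.
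\end{theorem}

\begin{proof}
For $p\ge1$, the payoff of $r_p$ minus that of $r_0$ is $1$ at the columns $(2p-1,*,y)$, is $-1$ at the columns $(2p,*,y)$, and is $0$ elsewhere. Let $R\times C$ be any weak saddle. If $G_{2p}$ is $3$-colorable and $G_{2p-1}$ is not, then Lemma~\ref{lem:color} shows that $r_0$ is not maximal with respect to $C$, so $r_0\notin R$.

Conversely, suppose that the condition holds and $r_0\notin R$. By Lemma~\ref{lem:label}, $r_p\ge_C r_0$ for some $r_p\in R$ with $p\ge1$. Then $C$ contains no column $(2p,*,y)$. By Lemma~\ref{lem:color}, $G_{2p}$ is $3$-colorable, hence so is $G_{2p-1}$, and hence $r_p$ and $r_0$ agree on $C$. Replace $r_p$ by $r_0$ in $R$. All rows remain dominated. All columns remain dominated too, because (c) and the definition of $b_{\pi_0}$ show that $c'\le_R c$ implies $a_{r_0,c'}\le a_{r_0,c}$. We obtain a weak GSP of the same size as $R\times C$, which is a weak saddle containing $r_0$.
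\end{proof}

\paragraph{The game $S_\Gamma$.} The same tools apply to strict saddles. The reduction simulates a monotone computation by dominance, as is done in $\Ptime$-hardness proofs for iterated dominance \citep[see, e.g.,][]{Pauly16}.

Suppose that we are given $v_0\in V$ and a circuit that specifies a set of \emph{rules} $(u_1,u_2,u_3)\in V^3$. Let $D$ be the smallest subset of $V$ that contains $v_0$ and contains the conclusion $u_3$ of a rule whenever it contains both premises $u_1$ and $u_2$. Deciding whether a given vector belongs to $D$ is $\EXP$-hard, by the usual encoding of a deterministic Turing machine. The vectors describe the content of a tape cell at a time step, with position and time in binary. The initial contents follow from $v_0$, and every later content follows from three contents at the previous step, which takes two rules and an auxiliary vector.

We discard rules whose conclusion is one of their premises. Let $\Gamma$ be a formula with $n\ge3\ell$ variables such that the rules are exactly the triples $(x^{(1)},x^{(2)},x^{(3)})$ for solutions $x$ of $\Gamma$. The game $S_\Gamma$ has a role $\kappa$ with shift $0$, guards $\delta_1,\delta_2$ with shifts $z^1,z^2$, and a filler for each shift in $F(\Gamma)$. Its columns are the pairs $(v,y)$ with $v\in\{-1,0,1\}^\ell$ and label $y\in\{\pm1\}^n$. Let $h'(x,v)=(\ell+1)\,|\{k:v_k=-x^{(3)}_k\}|$ and $L=2M^2$. The payoffs are
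\[
a_{(\rho,x),(v,y)}=L\ip{x+z_\rho}{y}+h(x,v)+h'(x,v)+
\begin{cases}M\,(1+\Delta(v_0,v))&\text{if $\rho$ is a filler,}\\0&\text{otherwise.}\end{cases}
\]
We have $0\le h+h'<M$, and the last three terms sum to less than $M^2$. So the game is labeled, and Lemma~\ref{lem:bayes} again yields a Bayesian win-lose game in polynomial time. A filler row strictly dominates every non-filler row with the same label. If $x$ is a solution, the only rows with label $x$ are $(\kappa,x)$ and the two guard rows, and the payoff of the $i$th guard row exceeds that of $(\kappa,x)$ by exactly $\Delta(x^{(i)},v)$.

\begin{theorem}\label{thm:strict}
For $v\in V$, a column $(v,y)$ belongs to the strict saddle of $S_\Gamma$ if and only if $v\in D$.
\end{theorem}

\begin{proof}
Let $R\times C$ be the strict saddle, and fix $y$. Since $R\times C$ is a weak GSP, Lemma~\ref{lem:label} shows that an action can only be dominated by actions with the same label. In particular, $R$ contains a filler row. Against this row, $(v_0,y)$ has the smallest payoff among the columns with label $y$, so $(v_0,y)\in C$. Next, let $x$ be a solution with $(x^{(1)},y),(x^{(2)},y)\in C$. The row $(\kappa,x)$ has the same payoff as the $i$th guard row at $(x^{(i)},y)$, so it is not strictly dominated and belongs to $R$. Against it, no column with label $y$ has a smaller payoff than $(x^{(3)},y)$, so $(x^{(3)},y)\in C$. By induction, $(v,y)\in C$ for all $v\in D$.

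For the converse, let $C'$ consist of all columns except those with $v\in V\setminus D$. Let $R'$ consist of all filler rows, all guard rows whose label is a solution, and all rows $(\kappa,x)$ for solutions $x$ with $x^{(1)},x^{(2)}\in D$. Since the strict saddle is unique, it suffices to show that $R'\times C'$ is a strict GSP.

An omitted row whose label is not a solution is strictly dominated by a filler row, by Lemma~\ref{lem:filler}. Any other omitted row has the form $(\kappa,x)$ with $x^{(i)}\notin D$ for some $i\in\{1,2\}$, and the $i$th guard row strictly dominates it with respect to $C'$. Finally, let $v\in V\setminus D$. We check that the payoff at $(v,y)$ minus the payoff at $(0,y)\in C'$ is positive in every row of $R'$.
\begin{itemize}
\item For a filler row, the difference exceeds $M(\Delta(v_0,v)-\ell)-M$, which is nonnegative because $v\ne v_0$.
\item For a row $(\kappa,x)$, the difference is $h'(x,v)$, which is positive because $x^{(3)}\in D$.
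\item For the $i$th guard row with label $x$, the difference is $\Delta(x^{(i)},v)+h'(x,v)-\ell$. Since $x^{(i)}\ne x^{(3)}$, the vector $v$ differs from one of them, so the difference is at least $1$.\qedhere
\end{itemize}
\end{proof}

\subsection{General Game Trees}

We now turn to upper bounds. In a tree with perfect information, backward induction gives a pure saddle point. By equivalence, the weak saddles are then exactly the saddle points, and \prob{InWeakSaddle} amounts to checking that the given strategy is optimal, which takes polynomial time. Removing chance moves also lowers the complexity, unless $\PSPACE=\NEXP$.

\begin{proposition}\label{prop:nochance}
For game trees without chance moves, \prob{InWeakSaddle} is in $\PSPACE$.
\end{proposition}

\begin{proof}
Call a pure strategy \emph{consistent} with a leaf if it makes all of its player's moves on the path to that leaf. The relation $r'\ge_C r$ fails if and only if there are leaves $e$ and $e'$ such that $e$ has the larger payoff, $r$ is consistent with $e$, $r'$ is consistent with $e'$, and some $c\in C$ is consistent with both. Keeping one such $c$ for each pair of leaves that has one therefore preserves $\ge_C$. The same holds with the players exchanged, so a tree with $\lambda$ leaves is $\lambda^2$-determined.

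Pure strategies have polynomial length. In polynomial space, we can thus enumerate the pairs $(R_0,C_0)$, test conformity and maximality, decide whether a selection exists, and compute its size by counting the lexicographically first members of the maximal classes. By Lemma~\ref{lem:selection}, a strategy belongs to some weak saddle if and only if it is conforming and maximal for a pair that has a selection of minimum size.
\end{proof}

For arbitrary trees, we use the fact that weak saddles are easier to find when they have the same rank as the whole game.

\begin{lemma}\label{lem:fullrank}
There is an algorithm that, given a matrix of rank $d$, returns a weak GSP in time $(|\R|+|\C|)^{2d}$ times a polynomial in the input length. If the weak saddles of the matrix have rank $d$, it returns a weak saddle.
\end{lemma}

\begin{proof}
If $d=0$, return any cell. Otherwise, keep one copy of each repeated row and column. This leaves a weak GSP of rank $d$, so we may assume that all rows are distinct and all columns are distinct. For each nonsingular $d\times d$ submatrix $R_0\times C_0$, start with $R'=R_0$ and $C'=C_0$. Add to $R'$ all rows that are maximal with respect to $C'$, add to $C'$ all columns that are maximal with respect to $R'$, and repeat until nothing changes. The result is a weak GSP. Return a smallest of these results.

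Suppose that a weak saddle $R\times C$ has rank $d$, and consider a run that starts inside it. The columns in $C_0$ span the column space of the matrix, so no two rows agree on $C_0$. As long as $C_0\subseteq C'\subseteq C$, a row that is maximal with respect to $C'$ agrees on $C'$ with a row of $R$ that dominates it, and hence equals that row. The same holds for columns. The run therefore stays inside $R\times C$ and ends with $R\times C$. Thus the output has minimum size.
\end{proof}

Combining this lemma with the two reductions above gives the exact complexity of saddles in game trees.

\begin{theorem}\label{thm:main}
For zero-sum game trees with perfect recall and chance moves, deciding whether a given pure strategy belongs to
\begin{enumerate}
\item[(i)] some weak saddle is $\PNlog$-complete,
\item[(ii)] every weak saddle is $\coNEXP$-complete, and
\item[(iii)] the strict saddle is $\EXP$-complete.
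\end{enumerate}
All three hardness results hold for Bayesian win-lose games. Moreover, there is an $\varepsilon>0$ such that no deterministic algorithm with running time $O(2^{S^\varepsilon})$ on inputs of length $S$ distinguishes the strategies that lie in every weak saddle of a Bayesian win-lose game from those that lie in none.
\end{theorem}

\begin{proof}
We start with the upper bounds. The normal form can be written down in exponential time. The polynomial-time algorithm for strict saddles then gives the upper bound in (iii). A strategy is missing from some weak saddle if and only if it is missing from some weak GSP, which gives the upper bound in (ii).

For (i), let $\lambda$ be the number of leaves. A leaf contributes a fixed amount to $a_{r,c}$ if both $r$ and $c$ are consistent with it, and nothing otherwise. The normal form is thus a sum of $\lambda$ matrices of rank at most one. By equivalence, all weak saddles have the same rank $d^*\le\lambda$. Since every weak GSP contains a weak saddle, $d^*$ is the minimum rank of a weak GSP. Whether there is a weak GSP of rank at most $d$ is a $\NEXP$ question, so binary search finds $d^*$ with $O(\log\lambda)$ queries. We then ask whether there is a weak GSP $X$ of rank $d^*$ that contains the given strategy and on which the algorithm of Lemma~\ref{lem:fullrank} returns $X$ itself. This is again a $\NEXP$ question, because $d^*\le\lambda$. For any weak GSP $X$ of rank $d^*$, the weak saddles of the subgame $X$ also have rank $d^*$, so the algorithm returns $X$ if and only if $X$ is a weak saddle. The last query therefore decides \prob{InWeakSaddle}.

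For hardness in (i), we use the census technique \citep[see][]{Hema89}. Consider a polynomial-time machine that makes logarithmically many queries to an oracle $\mathcal{O}\in\NEXP$, and fix an input. By trying all sequences of answers, we can list in polynomial time all $k$ strings that the machine might query. For $j\in\{0,\dots,k\}$, consider two statements about this list:
\begin{itemize}
\item[$\Phi_j$:] at least $j$ of the strings are in $\mathcal{O}$;
\item[$\Psi_j$:] at least $j+1$ of the strings are in $\mathcal{O}$, or there is a set of exactly $j$ of them, all in $\mathcal{O}$, such that the machine accepts when precisely these are answered positively.
\end{itemize}
Let $j^*$ be the number of listed strings in $\mathcal{O}$. The implication $\Phi_j\Rightarrow\Psi_j$ holds for all $j\ne j^*$, and it holds for $j=j^*$ if and only if the machine accepts. Both statements are $\NEXP$ predicates. We can therefore compute circuits for graphs $G_{2j+2}$ and $G_{2j+1}$ that are $3$-colorable if and only if $\Phi_j$ and $\Psi_j$ hold, respectively. By Theorem~\ref{thm:probe}, the machine accepts if and only if $r_0$ belongs to some weak saddle of $B_G$.

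Hardness in (iii) follows from Theorem~\ref{thm:strict}. For (ii), let $G_1=G_2$ be a graph given by a circuit, and fix any $y$. By Lemma~\ref{lem:color}, the column $(1,*,y)$ of $B_G$ lies in every weak saddle if the graph is not $3$-colorable, and in none if it is.

Finally, the time hierarchy theorem provides a language that is decidable in time $O(4^n)$ but not in time $O(2^n)$. This language is in $\coNEXP$, so the last reduction maps its inputs of large length $n$ to instances of length at most $n^\gamma$, for some constant $\gamma$. In each of these instances, the given strategy lies in all weak saddles or in none. Taking $\varepsilon=1/\gamma$ proves the final statement.
\end{proof}

\end{document}
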